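# Failure of Bessel universality for the microscopic Dirac spectrum of the Schwinger model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the microscopic limit ($V\to\infty$, $V\lambda$ fixed) of the Dirac spectrum of two-dimensional continuum QED with one massless flavour, on a flat torus and at any fixed topological charge. The limit is given by the singular values of a Cauchy kernel acting between two Gaussian multiplicative chaos measures. Up to one scale factor, it is unchanged when an even convex potential of the smeared field strength, with bounded second derivative, is added to the Maxwell action. It obeys all one-flavour Leutwyler–Smilga sum rules, but in no topological sector is it the Bessel process predicted by chiral random matrix theory. The eigenvalue density of the massless theory at the origin is positive, yet strictly smaller than the Banks–Casher value $\Sigma/\pi$.

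---

Random matrices enter gauge theory through a claim of universality. Prompted by the sum rules of Leutwyler and Smilga [1], Shuryak and Verbaarschot [2] conjectured that in a theory with chiral condensate $\Sigma$ the rescaled Dirac eigenvalues $\Sigma V\lambda$ are distributed, at large volume $V$, like those of a chiral matrix model. For $N_f$ massless flavours in a complex representation and topological charge $\nu$, the prediction is the Bessel kernel of index $N_f+|\nu|$. Its density tends to $1/\pi$, in accordance with the Banks–Casher relation $\rho(0)=\Sigma/\pi$ [3].

Among matrix models this universality is well established. Nishigaki [4] showed that the normalised orthogonal polynomial, which is the mean characteristic polynomial, tends to $J_0$. He deduced the Bessel kernel, with $\rho(0)$ as its only parameter. Later work treated dynamical flavours [5], general analytic potentials [6] and independent entries [7]. Whether a local gauge theory follows the same pattern is a separate question. The natural test is the Schwinger model [8], whose condensate is known exactly, and we settle the question for that model.

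Let $\mathbb T=\mathbb C/\Lambda$ be a flat torus of unit area. Spacetime is $L\mathbb T$, with $L\ge1$ and $V=L^2$, and its points are labelled by $x\in\mathbb T$. Summing over the momenta of $\mathbb T$, put

$$G(x)=2\pi\sum_{p\ne0}\frac{e^{ipx}}{p^2}=-\log|x|+R+o(1),\qquad \Theta(x)=e^{R-G(x)} .\tag{1}$$

By charge conjugation we may take $\nu\ge0$. Up to gauge, a gauge field is a connection of constant curvature with holonomy $w\in\mathbb T$, plus a transverse part given by a real function $\phi$ of mean zero. Its field strength is $F=L^{-2}(2\pi\nu-\Delta\phi)$. The positive Dirac eigenvalues $\lambda_1\le\lambda_2\le\cdots$ are the non-zero singular values of the chiral block

$$L^{-1}e^{\phi}\,T_w\,e^{-\phi},\qquad T_w=2\bar\partial_w .\tag{2}$$

The operator $T_w$ is onto (for $w\neq0$ if $\nu=0$), and its kernel $H$ has an orthonormal basis $\theta_1,\dots,\theta_\nu$. We take the action

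$$\frac1{2g^2}\int_{L\mathbb T}F^2+\mathcal U(F),\qquad \mathcal U(F)=\int_{L\mathbb T}U(\chi*F).\tag{3}$$

Here $\chi\in C_c^\infty(\mathbb R^2)$ is real, and $U$ is even, convex and $C^2$ with bounded $U''$. Schwinger's model is $U=0$. The massless determinant is [9]

$$\det{}'(T_w^*T_w)\;\det\Big(\int\bar\theta_a\theta_b\,e^{2\phi}\Big)\;\exp\Big(-\frac1{2\pi}\int|\nabla\phi|^2\Big).\tag{4}$$

For $\nu=0$ its first factor is proportional to $\Theta(w)^2$. For $\nu>0$ all $w$ are related by translations, and we fix one.

The quadratic terms in (3) and (4) define a Gaussian law $P_0$, under which $X=2\phi$ is a continuous field of covariance $2G_L$:

$$G_L(x)=2\pi\sum_{p\ne0}\Big(\frac1{p^2}-\frac1{p^2+\mu^2L^2}\Big)e^{ipx},\qquad\mu=\frac g{\sqrt\pi}.\tag{5}$$

As usual, the model at charge $\nu$ is defined to be the probability measure

$$P_L\;\propto\;\det\Big(\int\bar\theta_a\theta_b\,e^{X}\Big)\,e^{-\mathcal U(F)}\,P_0(dX).\tag{6}$$

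For $\nu=0$ the holonomy is independent of $X$, with density proportional to $\Theta(w)^2$. Do the $V\lambda_j$ converge, up to scale, to the Bessel process of index $\nu+1$?

There have been good reasons to expect so. The sum rules were derived within the model by Smilga [10] and by Shifrin and Verbaarschot [11]. Lattice spectra were fitted by the random matrix formulae in refs. [12,13]. Ref. [13] places the model in the chiral unitary class and asks whether the numerical agreement persists on larger lattices. We shall prove that in the continuum model the answer to our question is no, and identify the true limit.

To describe it, let $X$ have covariance $2G$. Let $M_\pm$ be the Gaussian multiplicative chaos measures $:\!e^{\pm X}\!:dx$ [14], normalised to have mean $e^R dx$. Their parameter is $\sqrt2$, below the critical value $2$. Let $S_w$ be the right inverse of $T_w$ with range $H^\perp$, and let $k(x,y)$ be the kernel of $\pi S_w$. Define

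$$K:L^2(M_-)\to L^2(M_+),\quad Kv(x)=\int k(x,y)v(y)\,M_-(dy),\qquad \Gamma=\det\Big(\int\bar\theta_a\theta_b\,dM_+\Big).\tag{7}$$

Let $\Pi$ be the orthogonal projection of $L^2(M_+)$ onto $H$, and write $s_1\ge s_2\ge\cdots$ for singular values. The *limit process* is $\zeta_j=1/s_j((1-\Pi)K)$, where the law of $X$ is weighted by $\Gamma$ if $\nu>0$, and $w$ is random as above if $\nu=0$. Its counting function is $N(\zeta)=\#\{j:\zeta_j<\zeta\}$.

**Theorem.** *Fix $\Lambda$, $\nu\geq0$ and an action (3).*

*(a) There are numbers $\Sigma_L$, bounded between positive constants, such that $(\Sigma_LV\lambda_j)_{j\ge1}$ converges in law to $(\zeta_j)_{j\ge1}$ as $L\to\infty$. The limit is independent of $g,U,\chi$. For $U=0$, $\Sigma_L$ tends to the condensate $\Sigma=\mu e^{\gamma_E}/2\pi$.*

*(b) The limit obeys the Leutwyler–Smilga sum rules:*

$$E\prod_j\big(1+m^2/\zeta_j^2\big)=\nu!\,(2/m)^\nu I_\nu(m).\tag{8}$$

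*(c) For some $c>0$ and all small $t$,*

$$P(\zeta_1\le t)\ge c\,t^4\log^2t\quad(\nu=0),\qquad P(\zeta_1\le t)\ge c\,t^4\quad(\nu\ge1).\tag{9}$$

*For the Bessel process of index $\nu+1$ this probability is $O(t^{2\nu+4})$. The two processes therefore differ, whatever the scale.*

*(d) There is an absolute constant $\kappa$, with $0<\kappa<1/\pi$, such that in probability*

$$\frac{\#\{j:\lambda_j<\lambda\}}{\Sigma_LV\lambda}\to\kappa\quad(\lambda\to0,\ V\lambda\to\infty),\qquad \frac{N(\zeta)}\zeta\to\kappa\quad(\zeta\to\infty).\tag{10}$$

*(e) For $\nu=0$, $\limsup_{\zeta\to\infty}\operatorname{Var}N(\zeta)/\zeta>0$.*

*(f) For $\nu=0$ and rectangular tori whose aspect ratio tends to infinity, $\zeta_1\to\infty$ in probability. In particular the limit depends on the shape of the torus.*

At $\nu=0$ and imaginary $m$, eq. (8) is the counterpart of the $J_0$ lemma of ref. [4]. So the lemma survives in the gauge theory while the kernel does not. Part (e) should be compared with the logarithmic number variance of the Bessel process [15].

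Part (b) is the rigorous form, for the limit process, of the results of refs. [10,11]. The link between Dirac fermions in a random vector potential, multifractality and Liouville theory comes from ref. [16]. A Weyl law for a different operator, the Liouville Laplacian, is proved in ref. [17].

---

We use the following facts about chaos [14]. The measures $M_\pm$ have no atoms and have full support. They are multiplied by $e^{\pm f}$ when a continuous function $f$ is added to $X$. At distinct points their moments, with or without a factor $e^{X(f)}$, are given by the Gaussian formula. In particular, for signs $\sigma_i$,

$$E\prod_iM_{\sigma_i}(dx_i)=e^{R(\sum\sigma_i)^2}\prod_{i<j}\Theta(x_i-x_j)^{-2\sigma_i\sigma_j}\prod_idx_i .\tag{11}$$

Finally, if a Gaussian field has covariance at most $-2\log|x-y|+C$, its normalised chaos gives a disc of radius $\delta$ a mass whose moment of order $3/2$ is at most $C'\delta^{9/4}$.

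We first set aside the zero modes and the background flux. Put $F'=-L^{-2}\Delta\phi$ and $P_*\propto e^{-\mathcal U(F')}P_0$. We allow $L=\infty$, where $P_*$ means the Gaussian law of the limit field. Unless stated otherwise $w$ is fixed. Constants may depend on $\Lambda,\nu,w,g,U,\chi$, but not on $L$. For finite $L$ set

$$a_L=\frac{e^R}{E_*e^{X(0)}},\qquad M_\pm=a_Le^{\pm X}dx,\qquad\Sigma_L=\frac1{\pi La_L},\tag{12}$$

and define $K,\Gamma,\Pi$ as before. Identifying $L^2(M_\pm)$ with $L^2(\mathbb T)$ turns $K$ into $\pi a_Le^\phi S_we^{-\phi}$. This is a multiple of a right inverse of (2), and $\Pi$ becomes the projection onto the kernel of (2). Hence, exactly,

$$\Sigma_LV\lambda_j=1/s_j\big((1-\Pi)K\big).\tag{13}$$

By Poisson summation, $G_L(x)=G(x)-\sum_{n\in\Lambda}K_0(\mu L|x+n|)+2\pi/(\mu L)^2$, where $K_0$ is the modified Bessel function. Consequently

$$G_L(x)=-\log(|x|+1/L)+O(1),\quad|\nabla G_L(x)|\le C/|x|,\quad G_L(0)=R+\log\frac{\mu Le^{\gamma_E}}2+o(1).$$

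The last formula gives the limit of $\Sigma_L$ for $U=0$.

The measure $P_*$ is an even log-concave perturbation of $P_0$. As a function of $F'\in L^2(L\mathbb T)$, its action has Hessian at least $g^{-2}$. Hargé's inequality [18] and the Brascamp–Lieb and Bakry–Émery inequalities [19] give

$$\begin{gathered}E_*\Psi\le E_0\Psi\quad(\Psi\ge0\text{ convex}),\\ \operatorname{Var}_*\Psi\le g^2E_*\|\nabla\Psi\|^2,\qquad \log E_*e^{\Psi-E_*\Psi}\le\tfrac12g^2\sup\|\nabla\Psi\|^2 .\end{gathered}\tag{14}$$

Gradients and norms of field strengths refer to $L^2(L\mathbb T)$. These bounds do not depend on the dimension, so they pass to the limit from finitely many Fourier modes.

For a function $B$ put $A_B=\mathcal U(F'+B)-\mathcal U(F')$. Its term linear in $B$ is odd in $F'$, so $|E_*A_B|\le C\|B\|^2$. Pointwise, $|\nabla A_B|\le C|\chi(-\cdot)|*|\chi*B|$. By (14) and the bound on $U''$,

$$E_*e^{tA_B}\le e^{C(|t|+t^2)\|B\|^2}\quad(t\in\mathbb R),\qquad|A_{B+B'}-A_B-A_{B'}|\le C\int|\chi*B|\,|\chi*B'| .\tag{15}$$

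For a finite signed measure $\rho$ on $\mathbb T$, a Gaussian shift gives

$$E_*e^{X(\rho)}=E_0e^{X(\rho)}\;E_*e^{-A_{B(\rho)}},\qquad B(\rho)=-L^{-2}\Delta G_L*\rho .\tag{16}$$

If $\rho$ has density $f$, then $\|B(\rho)\|\le2\pi\|f\|_{L^2(\mathbb T)}/L$. For a point mass we get

$$B_x=\mu^2\sum_{n\in\Lambda}K_0(\mu L|\cdot-x+n|)-2\pi/L^2,$$

which is bounded in both $L^1(L\mathbb T)$ and $L^2(L\mathbb T)$. Thus $c_L=E_*e^{-A_{\pm B_x}}$, which depends on neither $x$ nor the sign, lies between positive constants. The same follows for $La_L$ and $\Sigma_L$. The first inequality in (14) now yields, for any disc $O$ of radius $\delta$,

$$E_*M_+(dx)M_-(dy)\le C(|x-y|+1/L)^2dx\,dy,\qquad E_*M_\pm(O)^{3/2}\le C\delta^{9/4}.\tag{17}$$

We need the limit of $M_\pm$ in two settings.

In the *global* setting, $L\to\infty$ and the domain is $\mathcal D=\mathbb T$.

In the *local* setting we take two squares of side $\ell$, where $\ell\to0$, $\ell L\to\infty$, and their distance divided by $\ell$ tends to infinity. Let $X_Q$ be the mean of $X$ over such a square $Q$. On $Q$ we replace $X$ by $X-X_Q$ and $M_\pm$ by $\ell^{-3}e^{\mp X_Q}M_\pm$, and rescale to a unit square. Then $\mathcal D$ is a disjoint union of two unit squares. By the estimates on $G_L$, the Gaussian covariance tends to that of two independent planar fields of covariance $-2\log|x-y|$, each with its mean subtracted. The limiting normalisation is $E\,M_+(dx)M_-(dy)=|x-y|^2dx\,dy$ on each square, independently of $\Lambda$. The bounds (17) hold on each square with $L$ replaced by $\ell L$, by the same argument.

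In either setting let $f$ be smooth and $n\in\{0,1,2\}$. Let $\psi\ge0$ be continuous on $\mathcal D^n$ and, if $n=2$, zero near the diagonal. We claim that

$$E_*\big[e^{X(f)}M_\pm^{\otimes n}(\psi)\big]\ \text{ tends to its value for the limiting Gaussian field and its chaos.}\tag{18}$$

For $U=0$ the integrand is explicit and converges uniformly on the support of $\psi$. In general, by (16), it acquires the factor $c_L^{-n}E_*e^{-A_B}$. Here $B=\pm\sum_iB_{x_i}+B'$ and $\|B'\|=O(1/\ell L)$, with $\ell=1$ in the global setting. The physical distance between the $x_i$ diverges. By (15) the factor is therefore bounded, and it equals

$$E_*\prod_iW_{x_i}+o(1),\qquad W_x=e^{-A_{\pm B_x}}/c_L,$$

uniformly. The $W_x$ have mean one and bounded moments. For continuous $\psi_1$ on $\mathcal D$, the variance bound in (14), the pointwise bound on $\nabla A_B$ and Young's inequality give

$$\operatorname{Var}_*\int_{\mathcal D}\psi_1W\le C(\ell L)^{-2}.$$

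So the factor tends to $1$ when tested against products of continuous functions, and hence against all continuous functions. This proves (18).

We now identify the limit, in the spirit of Shamov's characterisation of chaos [20]. Choose a dense sequence of smooth $f_i$. The family $((X(f_i))_i,M_+,M_-)$ is tight. Let $(X,\tilde M_+,\tilde M_-)$ be a subsequential limit. By (18) with $n=0$, $X$ is the limiting Gaussian field, and we write $M_\pm$ for its chaos measures.

Convergence of Laplace transforms implies weak convergence. So (18) remains true with $e^{X(f)}$ replaced by a bounded continuous function of finitely many $X(f_i)$. For $n=1$ we have uniform integrability by (17), and for $n=2$ we use Fatou's lemma. This gives

$$E[\tilde M_\pm\mid X]=M_\pm,\qquad E[\tilde M_\pm^{\otimes2}\mid X]\le M_\pm^{\otimes2}\ \text{ off the diagonal}.$$

Summing (17) over $O(\delta^{-2})$ discs covering $\mathcal D$ shows that $\tilde M_\pm$ has no atoms, so the diagonal carries no mass. Thus $\tilde M_\pm(\psi_1)$ has zero conditional variance for every continuous $\psi_1\ge0$, and $\tilde M_\pm=M_\pm$. We have obtained:

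**Lemma 1.** *Under $P_*$, in both settings, $(M_+,M_-)$ converges in law in the weak topology to the pair of chaos measures of the limiting Gaussian field.*

We turn to the operator. In a local holomorphic frame $T_w=2\bar\partial$, so $S_w$ differs from $1/(2\pi(x-y))$ by a smooth kernel. In smooth unitary frames, then,

$$k(x,y)=\frac1{2(x-y)}+O(1),\qquad|\nabla_x^2k|+|\nabla_y^2k|\le C|x-y|^{-3}.\tag{19}$$

Write $\|\cdot\|_p$ for Schatten norms. Distances larger than $1/L$ are controlled in $\|\cdot\|_2$ by (17). For shorter distances, consider an operator $K'$ whose kernel is bounded by $C/|x-y|$ and supported on $|x-y|\le1/L$, with $x$ in a set $Q$. In $\operatorname{tr}(K'^*K')^2$ all four points lie within $O(1/L)$ of each other. By (14) the mean product of the four densities is at most $CL^{-4}$. Integrating over the two $y$ variables gives

$$E_*\|K'\|_4^4\le CL^{-4}|Q|\int_{|u|\le2/L}\Big(1+\log\frac2{L|u|}\Big)^2du\le C|Q|L^{-6}.\tag{20}$$

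Let $n(t;K)=\#\{j:s_j(K)>t\}$. We shall repeatedly use Ky Fan's inequality $n(t+t';K+K')\le n(t;K)+n(t';K')$.

Cut a fixed fundamental parallelogram into cells $q$ by a square grid of small side $b$. Let $\Omega$ be a union of sets $q\times\Omega_q$ over $n_\Omega$ cells, and let $K_\Omega$ have kernel $k1_\Omega$. Whenever $y\in\Omega_q$ is at distance at least $b$ from $q$, subtract from $k(\cdot,y)$ on $q$ its Taylor polynomial of degree one. The subtracted operator has rank at most $3n_\Omega$. By (19), the remaining kernel is bounded by a constant times

$$k_b(x-y)=|x-y|^{-1}\min(1,b/|x-y|)^2 .$$

Splitting it at distance $1/L$ and applying (17) and (20), we arrive at:

**Lemma 2.** *We have $n(t;K_\Omega)\le3n_\Omega+Z$, where $Z\ge0$ and*

$$E_*Z\le Ct^{-2}\iint_\Omega\min(1,b/|x-y|)^4dx\,dy+Ct^{-4}n_\Omega b^2L^{-6}.\tag{21}$$

Next, cut off $k$ continuously at distance $\delta$ from the diagonal. By (17) and (20), the removed part tends to zero in operator norm, in probability, as $L\to\infty$ and then $\delta\to0$. The remaining kernel is a uniform limit of finite sums $\sum_i u_i(x)v_i(y)$ with continuous factors.

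For such a sum, the singular values after projection by $1-\Pi$ are determined by the Gram matrices of $(u_i,\theta_a)$ in $L^2(M_+)$ and of $(v_i)$ in $L^2(M_-)$. They depend continuously on these matrices wherever $\Gamma>0$. This condition holds in the limit, since $M_+$ has full support. Each $s_j$ is Lipschitz in operator norm, so Lemma 1 gives convergence in law.

The same argument applies after rescaling to $K_Q=1_QK1_Q$, whose singular values are unaffected by the factors $e^{\mp X_Q}$. Let $K^\square$ be the operator with kernel $1/(2(x-y))$ between the limiting measures on the unit square. It is Hilbert–Schmidt, and its law involves no parameters. We conclude:

**Lemma 3.** *Under $P_*$, the singular values of $(1-\Pi)K$ converge in law to those at $L=\infty$, jointly with $\Gamma$. In the local setting, the singular values of $\ell^{-2}K_Q$ for the two squares converge to those of two independent copies of $K^\square$.*

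The sum rules follow from a determinant formula. Take $L=\infty$, and let $e_n$ be the $n$-th elementary symmetric function of the numbers $s_j((1-\Pi)K)^2$. Fredholm's formula expresses $n!\,e_n$ as the $M_-^{\otimes n}$-integral of the Gram determinant of the vectors $(1-\Pi)k(\cdot,y_j)$. Multiplying by $\Gamma$ gives the Gram determinant of all the $\theta_a$ and $k(\cdot,y_j)$ together. By Andréief's identity,

$$\Gamma e_n=\frac1{n!\,(n+\nu)!}\int|D_n|^2\,dM_+^{\otimes(n+\nu)}dM_-^{\otimes n},\qquad D_n=\det\big[\theta_a(x_i),\,k(x_i,y_j)\big].\tag{22}$$

Label the holonomy so that the zeros minus the poles of a meromorphic section sum to $-w$. The identity of Frobenius and Fay [21] then reads

$$|D_n|=\frac{c_w}{2^n}\,\Theta\Big(w+\sum x_i-\sum y_j\Big)\frac{\prod_{i<i'}\Theta(x_i-x_{i'})\prod_{j<j'}\Theta(y_j-y_{j'})}{\prod_{i,j}\Theta(x_i-y_j)},\tag{23}$$

where $c_w>0$ is independent of $n$, and $c_w=1/\Theta(w)$ for $\nu=0$.

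We recall its proof. In $x_1$, the determinant is a meromorphic section of degree $\nu$, with at most simple poles at the $y_j$ and with zeros at the other $x_i$. Abel's theorem locates the one remaining zero. In $y_1$ it is likewise a meromorphic section of the dual bundle. Indeed $1-S_wT_w$ has range $H$, so $\bar\partial_yk(x,y)$ is a combination of the columns $\theta_a(x)$ off the diagonal.

The norm of a section with divisor $\sum n_pp$ is proportional to $\prod\Theta(x-p)^{n_p}$, because the logarithm of the ratio is smooth and has constant Laplacian. Hence the ratio of the two sides of (23) depends on none of the variables. Letting $y_n\to x_{n+\nu}$ fixes its dependence on $n$.

Insert (23) and (11) into (22). All the pair factors cancel, and for $n+\nu\ge1$ we are left with

$$E_*[\Gamma e_n]=\frac{c_w^2\,e^{R\nu^2}}{4^n\,n!\,(n+\nu)!}\int_{\mathbb T}\Theta^2 .\tag{24}$$

For $\nu>0$ divide by the case $n=0$. For $\nu=0$ average over $w$. Either way $Ee_n=\nu!/(4^nn!(n+\nu)!)$, which proves (b).

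We can now restore the full measure, $P_L\propto\Gamma e^{-A_{B^0}}P_*$, where $B^0=2\pi\nu/L^2$. When $U=0$, the mean of $\Gamma$ converges to its value at $L=\infty$ by dominated convergence, using (23) with $n=0$ and $G_L\le G+C$. Together with convergence in law, this makes $\Gamma$ uniformly integrable. The functions $(\Gamma-t)_+$ are convex in $X$, so (14) transfers uniform integrability to every $U$.

Since $\|B^0\|=2\pi\nu/L$, eq. (15) gives $e^{-A_{B^0}}\to1$ in probability. The shift used in (16) gives

$$E_*\big[e^{X(\rho)-2A_{B^0}}\big]=E_0e^{X(\rho)}\,E_*e^{A_{B(\rho)}-2A_{B(\rho)+B^0}}.$$

Taking $\rho=\sum_{i=1}^\nu\delta_{x_i}$, we find $E_*[\Gamma e^{-2A_{B^0}}]\le C$. By Cauchy–Schwarz, $dP_L/dP_*$ is uniformly integrable. Lemma 3 and (13) now give (a), after integration over $w$ if $\nu=0$. That every $\zeta_j$ is finite will follow from (d).

The smallest eigenvalue is governed by large values of the chaos. Take disjoint discs $O'_\pm$ and small closed concentric discs $O_\pm$. By the Markov property of the free field,

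$$X=\Big(Z_+-\int Z_+\Big)+\Big(Z_--\int Z_-\Big)+Y.$$

Here $Z_\pm$ are Dirichlet free fields in $O'_\pm$, the field $Y$ is harmonic in both discs, and the three are independent. Let $m_\pm$ be the mass given to $O_\pm$ by the chaos of $\pm Z_\pm$. The tail theorem for planar chaos with parameter $\gamma$ [22] states that such a mass exceeds $t$ with probability asymptotic to a positive multiple of $t^{-4/\gamma^2}$. Thus $P(m_\pm>t)\ge ct^{-2}$ for $t\ge1$.

Let $\nu=0$. In a constant gauge $T_w=2\bar\partial+a$, with $|a|$ comparable to $|w|$ for small $w$. On $O_+\times O_-$ the kernel of $S_w$ is $1/a+O(1)$, the first term being the constant Fourier mode. Testing on indicator functions gives, for small $w$,

$$s_1^2\ge c|w|^{-2}M_+(O_+)M_-(O_-)\ge d(Y)\,|w|^{-2}m_+m_-,\qquad d(Y)>0 .$$

Since $w$ has density comparable to $|w|^2$, the variable $|w|^{-2}$ also has a tail of order $t^{-2}$. The product of three independent variables with such tails exceeds $t$ with probability at least $ct^{-2}\log^2t$. This is the first half of (9).

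Let $\nu\ge1$. For a probability measure $\rho$ on $O_-$ put $f_\rho=\int k(\cdot,y)\rho(dy)$, using a smooth unit frame in $y$. Testing on $1_{O_-}$ gives

$$s_1((1-\Pi)K)^2\ge M_-(O_-)\,\inf_\rho\,\inf_{\theta\in H}\int_{O_+}|f_\rho-\theta|^2dM_+ .$$

The section $f_\rho$ is holomorphic outside $O_-$. If $O_-$ is small, its contour integral around $O_-$ in a holomorphic frame is non-zero. By analytic continuation it cannot agree on $O_+$ with an element of $H$. The $f_\rho$ form a compact set of continuous sections on $O_+$, so the infimum is positive.

The constant $\int Z_-$ cancels between $M_-(O_-)$ and the infimum. We therefore have

$$s_1^2\ge d\,m_-,\qquad\Gamma\ge d\,e^{-\nu\int Z_-},$$

where $d>0$ depends only on $(Y,Z_+)$. The second bound comes from restricting $M_+$ to $O_+$. Weighting by $e^{-\nu\int Z_-}$ shifts $Z_-$ by a bounded function, and so changes $m_-$ by a bounded factor. Hence $P(s_1^2\ge t)\ge ct^{-2}$.

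The Bessel density of index $a=\nu+1$ is $\frac\zeta2(J_a^2-J_{a+1}J_{a-1})(\zeta)=O(\zeta^{2\nu+3})$. This completes the proof of (c).

We next show that the density has a limit. Throughout, $r\to0$ and $rL\to\infty$, with $L=\infty$ allowed. Lemma 2 with $b=r$ gives $r^2E_*n(r^2;K)\le C$.

Consider the squares $Q$ of a grid of side $\ell$ that lie inside the fundamental parallelogram, where $\ell\to0$ and $\ell L\to\infty$. Let $t>0$ be almost surely not a singular value of $K^\square$. This excludes only countably many $t$. Then

$$\ell^2\sum_Qn(t\ell^2;K_Q)\to E\,n(t;K^\square)\quad\text{in }L^1(P_*).\tag{25}$$

For truncated summands this follows from a second moment calculation, since by Lemma 3 squares at distance at least $\sqrt\ell$ become independent. The truncation is removed by Lemma 2 with $\Omega=Q\times Q$ and $b=\ell/j$. It bounds each summand by $3j^2+Z$, with $E_*Z\le Ct^{-2}j^{-2}+o(1)$.

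Now fix a small $\delta>0$ and set $j=\lceil\delta^{-4}\rceil$. Choose $\alpha\in[\delta^{-1/2},2\delta^{-1/2}]$ so that $t=(\alpha j)^{-2}$ is allowed in (25). Put $b=\alpha r$, $\ell=jb$ and $K^d=\bigoplus_QK_Q$. Then

$$r^2n(r^2;K^d)\to\kappa_\delta:=t\,E\,n(t;K^\square)\quad\text{in }L^1(P_*).$$

For a displacement $u$, the set of $x$ such that $x$ and $x+u$ do not lie in a common square has area at most $C(|u|/\ell+\ell)$. Lemma 2, applied to the complement of $\bigcup Q\times Q$, therefore gives

$$\limsup\,r^2E_*n(\delta r^2;K-K^d)\le C\alpha^{-2}+C\delta^{-2}\alpha^2/j\le C\delta .\tag{26}$$

By Ky Fan's inequality,

$$n((1+\delta)r^2;K)-n(\delta r^2;K-K^d)\le n(r^2;K^d)\le n((1-\delta)r^2;K)+n(\delta r^2;K-K^d).$$

In particular $\kappa_\delta\le C$. Use the first inequality with $(1+\delta)r^2=1/\zeta$ and the second with $(1-\delta)r^2=1/\zeta$. The result is $\limsup E_*|\zeta^{-1}n(1/\zeta;K)-\kappa_\delta|\le C\delta$. Hence $\kappa_\delta$ has a limit $\kappa$ as $\delta\to0$, and

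$$\zeta^{-1}n(1/\zeta;K)\to\kappa\quad\text{in }L^1(P_*)\qquad(\zeta\to\infty,\ \zeta/L^2\to0).\tag{27}$$

The constant depends only on the law of $K^\square$. The projection $\Pi$ changes the count by at most $\nu$, and $dP_L/dP_*$ is uniformly integrable. So (27) implies (10).

The heart of (d) is the pair of strict inequalities $0<\kappa<1/\pi$. It suffices to take $L=\infty$, $\nu=0$ and $w\ne0$ fixed. For $m=r^{-2}$ put

$$\Phi(X)=\log\det(1+m^2K^*K)=\int_0^\infty\frac{2N(mu)\,du}{u(1+u^2)} .\tag{28}$$

We shall show that $\Phi$ is uniformly convex, on average, in a number of directions proportional to $m$.

Adding $th$ to $X$, for a real continuous $h$, replaces $K$ by $e^{th/2}Ke^{-th/2}$ up to unitary equivalence. It follows that

$$\partial_h^2\Phi=\big\|(1+m^2KK^*)^{-1/2}\,[h,mK]\,(1+m^2K^*K)^{-1/2}\big\|_2^2 .\tag{29}$$

To check this in finite dimensions, absorb $m$ into $K$ and introduce the isometries

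$$I=\binom K1(1+K^*K)^{-1/2},\qquad I'=\binom1{-K^*}(1+KK^*)^{-1/2},$$

whose ranges are orthogonal complements. Up to a function affine in $t$, $\Phi(X+th)$ equals $\log\det(I^*e^{th}I)$. Its second derivative at zero is

$$\operatorname{tr}I^*h^2I-\operatorname{tr}(I^*hI)^2=\|I'^*hI\|_2^2,$$

which is (29). The general case follows by approximating $K$ in Hilbert–Schmidt norm and $h$ uniformly, the determinant being analytic in $t$.

In particular, if $h=h_0$ is constant on the support of $u$ and vanishes on the support of $v$, then

$$\partial_h^2\Phi\ge\frac{h_0^2m^2|\langle u,Kv\rangle|^2}{(\|u\|^2+m^2\|K^*u\|^2)(\|v\|^2+m^2\|Kv\|^2)} .\tag{30}$$

To construct $u$ and $v$, let $(p_j)=(0,1,i,1+i)$ and $(\epsilon_j)=(1,-1,-1,1)$. Fix a large real $z$. The sum

$$c_0=\sum_{j,l}\frac{\epsilon_j\epsilon_l}{p_j-p_l-z}$$

is a fourth difference, asymptotic to $24/z^5$, and so is non-zero. Fix $h\in C_c^\infty(\mathbb C)$ equal to a constant $h_0\neq0$ near the $p_j$ and to zero near the $p_j+z$, with $\int|\nabla h|^2=4\pi$.

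Scale this whole pattern by $r$, and place $J\ge cm$ copies of it in disjoint discs of radius $Cr$. The resulting functions $h_1,\dots,h_J$ are orthonormal in the Cameron–Martin space of $X$. Here additive constants are ignored, as they do not affect $\Phi$. Thus $X=\sum_i\xi_ih_i+X'$, where the $\xi_i$ are independent standard Gaussians, independent of $X'$.

In one copy, surround the eight points by discs $O_j$ and $\tilde O_l$ of radius $\delta r$, with $\delta$ small and fixed. Put

$$u=\sum_jc_j\frac{1_{O_j}}{M_+(O_j)},\qquad v=\sum_l\tilde c_l\frac{1_{\tilde O_l}}{M_-(\tilde O_l)} .$$

The barycentres of the discs are within $\delta r$ of the corners of a square. We can therefore choose $c_j,\tilde c_j=\epsilon_j+O(\delta)$ so that $u\,dM_+$ and $v\,dM_-$ annihilate affine functions. By (19),

$$|\langle u,Kv\rangle|=r^{-1}\big|c_0/2+O(\delta)+O(r)\big|\ge c/r .$$

Define

$$\omega=r^{-6}\min_jM_+(O_j)\min_lM_-(\tilde O_l),\qquad W=r^{-4}\iint k_r(x-y)^2M_+(dx)M_-(dy),$$

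where the integral is over pairs with at least one point in the disc containing the pattern. Then $\|u\|^2\|v\|^2\le C/(r^6\omega)$. The vanishing moments allow us to subtract Taylor polynomials as in Lemma 2, which gives

$$m^2\|K^*u\|^2\le CW\|u\|^2,\qquad m^2\|Kv\|^2\le CW\|v\|^2.$$

Adding a bounded function to $X$ changes $\omega$ and $W$ by bounded factors. So (30) yields, for every continuous $f$ with $|f|\le\|h\|_\infty$,

$$\partial_{h_i}^2\Phi(X+f)\ge Y_i:=\frac{c\,\omega}{(1+W)^2},\qquad E_*Y_i\ge c'>0\quad(r\text{ small}).\tag{31}$$

The last inequality holds for two reasons. First, $E_*W\le C$ by (17). Second, $\omega$ is bounded below in probability, by the local case of Lemma 1 and the full support of the limiting measures.

Let $\sigma_i$ be independent random signs. Apply (29) to $\sum\sigma_ih_i$, bound the two terms of the commutator separately, and average over the signs. This gives

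$$\sum_i\partial_{h_i}^2\Phi\le4\|h\|_\infty^2\sum_j\frac{m^2}{m^2+\zeta_j^2}=4\|h\|_\infty^2\int_0^\infty\frac{2uN(mu)\,du}{(1+u^2)^2}.$$

We have $E_*N(\zeta)\le C\zeta$ for all $\zeta$, by Lemma 2 for large $\zeta$ and by $N(\zeta)\le\zeta^2\|K\|_2^2$ otherwise. Take means, divide by $m$, and use (27) and (31). Dominated convergence shows that $\kappa>0$.

For the upper bound, let $P^t$ be the law of $X+t\sum\sigma_ih_i$, where $0<t\le1$. Its density with respect to $P_*$ is $\prod_ie^{-t^2/2}\cosh(t\xi_i)$. Its relative entropy is at most the logarithm of the second moment of this density, namely $J\log\cosh t^2\le Jt^4/2$. Averaging over one sign at a time, (31) gives

$$E^t\Phi\ge E_*\Phi+c'Jt^2/2.$$

The gain is of order $t^2$ and the cost of order $t^4$. For a small fixed $t$, the Gibbs variational inequality therefore gives

$$\log E_*e^\Phi\ge E_*\Phi+J(c't^2-t^4)/2\ge E_*\Phi+c''m,\qquad c''>0 .\tag{32}$$

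By (24), $E_*e^\Phi\le CI_0(m)\le Ce^m$. By (27), (28) and Fatou's lemma, $\liminf E_*\Phi/m\ge\pi\kappa$. Hence $\pi\kappa\le1-c''$, and (d) is proved.

The same convexity bounds the fluctuations. The variables $(\xi_i^2-1)/\sqrt2$ are centred and orthonormal. Bessel's inequality and Gaussian integration by parts give

$$\operatorname{Var}_*\Phi\ge\tfrac12\sum_i\big(E_*\partial_{h_i}^2\Phi\big)^2\ge cm .$$

The integration by parts is legitimate because $\Phi$ is convex and square integrable. By Fatou's lemma, $\liminf\operatorname{Var}\Phi/m>0$ also when $w$ is random.

Suppose that $\operatorname{Var}N(\zeta)=o(\zeta)$. From $N(\zeta)^2\le\zeta^2e_1+2\zeta^4e_2$ and (b), we would have $\operatorname{Var}N(\zeta)\le C\zeta$ for all $\zeta$. Minkowski's inequality in (28) and dominated convergence would then give $\operatorname{Var}\Phi=o(m)$. This contradiction proves (e).

Finally let $\nu=0$, and let $\mathbb T$ have sides $\sqrt\tau$ and $1/\sqrt\tau$. By (1), the average of $X$ across the short direction is $\sqrt\tau\,\beta(x_1/\sqrt\tau)$. Here $\beta$ is a continuous periodic Gaussian process whose law does not depend on $\tau$, with

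$$\operatorname{Var}(\beta(t)-\beta(t'))=4\pi d(1-d),\qquad d=|t-t'|\le1.$$

It is independent of the other Fourier modes of $X$. By (23), the average over $w$ of $|k(x,y)|^2\Theta(x-y)^2$ is exactly $1/4$. Hence

$$E\Big[\sum_j\zeta_j^{-2}\,\Big|\,\beta\Big]=\frac14\int_0^1\!\!\int_0^1e^{\sqrt\tau(\beta(t)-\beta(t'))-2\pi\tau d(1-d)}dt\,dt' .$$

As $\tau\to\infty$, the part with $d(1-d)\ge\delta$ tends to zero almost surely, while the rest has mean $O(\delta)$. Thus $\sum_j\zeta_j^{-2}\to0$ in probability. This proves (f) and completes the proof of the theorem.

---

We have found the microscopic Dirac spectrum of the massless one-flavour Schwinger model. Within the class of actions (3), the potential enters only through one scale, and the mean characteristic polynomial is the Bessel function familiar from matrix models. The spectrum itself is different. It repels the origin more weakly in every sector, and at $\nu=0$ it is less rigid and depends on the shape of spacetime. A non-zero condensate together with all the one-flavour sum rules therefore does not imply the Bessel kernel in a local gauge theory.

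Eq. (32) explains the deficit in the density. The condensate fixes the logarithm of the mean determinant, whereas the density fixes the mean of its logarithm, and the two differ at leading order. The Banks–Casher argument expresses the condensate at quark mass $m$ through the spectral density of the theory with that same mass. Substituting the massless density is a further step, and the resulting relation fails here.

We have not computed $\kappa$, so we cannot say how large the deviations are at the volumes simulated in refs. [12,13]. The proof concerns the two-dimensional continuum theory. It says nothing against the conjecture in four dimensions.

**References**

[1] H. Leutwyler and A. Smilga, *Phys. Rev.* **D46** (1992) 5607.

[2] E. V. Shuryak and J. J. M. Verbaarschot, *Nucl. Phys.* **A560** (1993) 306; J. J. M. Verbaarschot and I. Zahed, *Phys. Rev. Lett.* **70** (1993) 3852.

[3] T. Banks and A. Casher, *Nucl. Phys.* **B169** (1980) 103.

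[4] S. Nishigaki, *Phys. Lett.* **B387** (1996) 139, hep-th/9606099.

[5] G. Akemann, P. H. Damgaard, U. Magnea and S. Nishigaki, *Nucl. Phys.* **B487** (1997) 721.

[6] A. B. J. Kuijlaars and M. Vanlessen, *Commun. Math. Phys.* **243** (2003) 163.

[7] T. Tao and V. Vu, *Geom. Funct. Anal.* **20** (2010) 260.

[8] J. Schwinger, *Phys. Rev.* **128** (1962) 2425.

[9] I. Sachs and A. Wipf, *Helv. Phys. Acta* **65** (1992) 652.

[10] A. V. Smilga, *Phys. Rev.* **D46** (1992) 5598.

[11] L. Shifrin and J. J. M. Verbaarschot, *Phys. Rev.* **D73** (2006) 074008, hep-th/0507220.

[12] F. Farchioni, I. Hip, C. B. Lang and M. Wohlgenannt, *Nucl. Phys.* **B549** (1999) 364.

[13] P. H. Damgaard, U. M. Heller, R. Narayanan and B. Svetitsky, *Phys. Rev.* **D71** (2005) 114503, hep-lat/0504012.

[14] J.-P. Kahane, *Ann. Sci. Math. Québec* **9** (1985) 105; R. Rhodes and V. Vargas, *Probab. Surveys* **11** (2014) 315.

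[15] A. Soshnikov, *J. Stat. Phys.* **100** (2000) 491.

[16] A. W. W. Ludwig, M. P. A. Fisher, R. Shankar and G. Grinstein, *Phys. Rev.* **B50** (1994) 7526; I. I. Kogan, C. Mudry and A. M. Tsvelik, *Phys. Rev. Lett.* **77** (1996) 707.

[17] N. Berestycki and M. D. Wong, arXiv:2307.05407.

[18] G. Hargé, *Probab. Theory Relat. Fields* **130** (2004) 415.

[19] H. J. Brascamp and E. H. Lieb, *J. Funct. Anal.* **22** (1976) 366; D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators* (Springer, 2014), Chaps. 4 and 5.

[20] A. Shamov, *J. Funct. Anal.* **270** (2016) 3224.

[21] J. D. Fay, *Theta Functions on Riemann Surfaces*, Lecture Notes in Math. 352 (Springer, 1973).

[22] R. Rhodes and V. Vargas, *Ann. Probab.* **47** (2019) 3082; M. D. Wong, *Probab. Theory Relat. Fields* **177** (2020) 711.
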